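\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ONL}{\mathcal{ONL}_n}
\newcommand{\AX}{\mathit{AX}_n}
\newcommand{\Kff}{\mathsf{K45}_n}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ax}[1]{\mathbf{A#1}_n}

\title{A Short Completeness Proof for\\
Propositional Multi-Agent Only-Knowing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belle and Lakemeyer gave multi-agent only-knowing a possible-world semantics
based on $k$-structures, and axiomatized its propositional fragment by a
hierarchy of proof systems. Their soundness and completeness proof passes
through a canonical Kripke model, a normal form, and lemmas on the existence
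of independent formulas. In this paper, we prove the same theorem without any
of these. The setting is theirs: two agents, a propositional language, and
infinitely many atoms. The proof rests on one lemma, in which the required
epistemic state is defined by an explicit formula containing a fresh atom.
That lemma also shows that validity is the same at every depth at which a
formula can be interpreted, and so replaces a truncation lemma of the original
paper that fails as stated.
\end{abstract}

\section{Introduction}

In the logic of only-knowing of \citet{Lev90}, an epistemic state is a set of
worlds. One modality, $L$, ranges over that set, and another, $N$, ranges over
its complement. The two are tied together by an axiom which says that a
falsifiable objective formula cannot hold on both. With several agents, what
is objective for Alice includes what Bob believes and only-knows. The side
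condition of the axiom then refers to the very logic that is being
axiomatized.

\citet{Lak93} and \citet{Hal93} proposed the first multi-agent accounts, with
axioms that are complete for a restricted language. \citet{HL01} covered the
whole language by adding a validity operator. \citet{Waa04} resolved the
circularity with a sequent calculus, and \citet{WS05} supplied a Kripke
semantics. \citet{BL10} returned to worlds in Levesque's sense. They defined
epistemic states of finite depth, called $k$-structures, together with
languages $\ONL^t$ that exhaust the propositional language and axiom systems
$\AX^t$. Their main theorem is that $\AX^t$ is sound and complete for
$\ONL^t$, for every $t\ge 1$.\footnote{Theorems 4.15 and 4.18 of
\citep{BL10}. All numbering and comparisons refer to the arXiv version. The
framework also has a journal treatment \citep{BL15}, whose text we were not
able to consult.}

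The goal of this paper is a short and self-contained proof of that theorem,
under the same assumptions of two agents and infinitely many atoms. The idea
is as follows. Once we settle which of Alice's modal subformulas are to be
true, we obtain a formula $\kappa_L$ that must hold inside her epistemic state
and a formula $\kappa_N$ that must hold outside it. The only difficulty is to
divide the possibilities satisfying both, so that each side keeps all the
counterexamples it needs. Belle and Lakemeyer divide them by a deeply nested
belief of Bob, which has to be shown independent of the given formulas in each
of the proof systems. We divide them by a fresh atom $q$, and let the state be
the set of possibilities satisfying
\[
  \kappa_L\land(\kappa_N\supset q).
\]
A possibility is just a world paired with a state for Bob, so $q$ can be
changed in the world with no effect on what Bob believes. Thus the
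construction needs no proof theory and no extra depth, and a single argument
serves all levels of the hierarchy, including the underlying logic $\Kff$.
Spare atoms are a familiar device in the single agent case, and we detail
this and our other debts after the proof.

We proceed as follows. Section~2 recalls the semantics. Section~3
characterizes satisfiability and discusses depth. Section~4 derives soundness
and completeness, and compares the argument with earlier ones. Section~5
concludes.

\section{The Language and $k$-structures}

The definitions in this section are those of \citet{BL10}, with the
conventions on depth made explicit. Fix an infinite set $\Phi$ of atoms and
two agents, $a$ (Alice) and $b$ (Bob). The formulas of $\ONL$ are built from
$\Phi$ by $\neg$, $\lor$ and the operators $L_i,N_i$ for $i=a,b$. We write
$\Box_i$ for either operator of agent $i$. The other connectives are
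abbreviations, $\top$ is a fixed propositional tautology, and $\bot$ is
$\neg\top$. An empty conjunction is $\top$.

Every formula is a Boolean combination of atoms and of formulas beginning
with a modal operator. We call these its \emph{components}. A formula is
\emph{$i$-objective} if none of its components begins with an operator of $i$,
and \emph{$i$-subjective} if all of them do. It is \emph{basic} if it contains
neither $N_a$ nor $N_b$. Its \emph{height} is the maximal nesting of modal
operators in it. Depth, by contrast, counts changes of agent.

\begin{definition}
The \emph{$i$-depth} $|\alpha|_i$ is given by $|p|_i=1$ for $p\in\Phi$,
$|\neg\alpha|_i=|\alpha|_i$,
$|\alpha\lor\beta|_i=\max(|\alpha|_i,|\beta|_i)$,
$|\Box_i\alpha|_i=|\alpha|_i$, and $|\Box_h\alpha|_i=|\alpha|_h+1$ for
$h\ne i$.
\end{definition}

\begin{definition}
A \emph{world} is a subset of $\Phi$, and $\W$ is the set of all worlds. Let
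$\E^0=\{\emptyset\}$. For $k\ge1$, a \emph{$k$-structure} is a subset of
$\W\times\E^{k-1}$, and $\E^k$ is the set of all $k$-structures. A
\emph{$(k,j)$-model} is a triple $(e_a,e_b,w)\in\E^k\times\E^j\times\W$, where
the numbers $k,j$ are regarded as part of the model.
\end{definition}

\noindent Say that $(k,j)$ \emph{fits} $\alpha$ if $|\beta|_a\le k$ for every
component $\Box_a\beta$ of $\alpha$, and $|\beta|_b\le j$ for every component
$\Box_b\beta$. This holds in particular when $k\ge|\alpha|_a$ and
$j\ge|\alpha|_b$. A $(k,j)$-model interprets the formulas that $(k,j)$ fits.
The Boolean clauses are as usual, and
\begin{enumerate}
\item $e_a,e_b,w\models p$ iff $p\in w$;
\item $e_a,e_b,w\models L_a\beta$ iff $e_a,f,w'\models\beta$ for all
  $\langle w',f\rangle\in e_a$;
\item $e_a,e_b,w\models N_a\beta$ iff $e_a,f,w'\models\beta$ for all
  $\langle w',f\rangle\in(\W\times\E^{k-1})\setminus e_a$.
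\end{enumerate}
The clauses for Bob are symmetric. On the right, $(e_a,f,w')$ is a
$(k,k-1)$-model. It does interpret $\beta$, since by the definition of depth
\begin{equation}\label{eq:fit}
  |\beta|_a\le k \quad\text{iff}\quad
  k\ge1 \text{ and } (k,k-1)\text{ fits }\beta .
\end{equation}
A formula $\alpha$ is \emph{valid}, written $\models\alpha$, if it is true in
all $(|\alpha|_a,|\alpha|_b)$-models, and \emph{satisfiable} if it is true in
some such model.

Observe that, for given $(k,j)$, the truth of an atom depends only on $w$,
that of $\Box_a\beta$ only on $e_a$, and that of $\Box_b\beta$ only on $e_b$.
We call the elements $\langle w,f\rangle$ of $\W\times\E^{k-1}$ \emph{points}.
When speaking of Alice, we identify them with the $(0,k-1)$-models
$(\emptyset,f,w)$. An $a$-objective formula of $a$-depth at most $k$ then has
a truth value at each point, and this is its value in $(e_a,f,w)$ for every
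$e_a\in\E^k$.

\section{Satisfiability}

To find a model of $\alpha$, we first guess which of its modal subformulas are
true, and then ask whether some epistemic states bear the guess out.

\begin{definition}
Given $\alpha$, let $S_i$ be the set of subformulas $\Box_i\beta$ that have an
occurrence in $\alpha$ outside the scope of the other agent's operators. A
\emph{guess} for $\alpha$ is an assignment $v$ of $0$ or $1$ to the atoms of
$\alpha$ and the members of $S_a\cup S_b$ that makes $\alpha$ true as a
Boolean combination of its components.

Fix a guess $v$ and an agent $i$, which we leave out of the notation, and let
$\Box\in\{L_i,N_i\}$. For $\Box\beta\in S_i$, every component of $\beta$ that
begins with an operator of $i$ is again in $S_i$. The \emph{reduct} $\beta^v$
results from $\beta$, read as a Boolean combination of its components, by
replacing each such component by $\top$ or $\bot$ according to $v$. Put
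\[
  \kappa_\Box=\bigwedge\{\beta^v \mid \Box\beta\in S_i,\ v(\Box\beta)=1\},
\]
and write $\kappa_L,\kappa_N$ for the two cases. The guess is \emph{coherent}
if, for both agents $i$,
\begin{itemize}
\item[(C1)] $\models\kappa_L\lor\kappa_N$, and
\item[(C2)] $\not\models\kappa_\Box\supset\beta^v$ whenever
  $\Box\beta\in S_i$ and $v(\Box\beta)=0$.
\end{itemize}
\end{definition}

\noindent If $S_i$ is empty, the conditions for $i$ hold trivially. Otherwise,
they concern formulas that are simpler than $\alpha$, in the following sense.
Here and below we treat Alice, the case of Bob being symmetric.

\begin{lemma}\label{lem:reduct}
Suppose $S_a\ne\emptyset$, and let $\varphi$ be a Boolean combination of
$\top$ and Alice's reducts. Then $\varphi$ is $a$-objective and of smaller
height than $\alpha$. If $(k,j)$ fits $\alpha$, then it fits every member of
$S_a$, we have $k\ge1$, and $(0,k-1)$ fits $\varphi$.
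\end{lemma}

\begin{proof}
A component of $\varphi$ is either an atom, or a component $\Box_b\gamma$ of
some $\beta$ with $\Box_a\beta\in S_a$. This gives the first claim. If $(k,j)$
fits $\alpha$, then $|\beta|_a\le k$ for all $\Box_a\beta\in S_a$, because
$a$-depth does not grow on passing to an argument of $\neg$, $\lor$ or
$\Box_a$. Now apply \eqref{eq:fit}.
\end{proof}

\noindent The next lemma contains the only model construction that we need.

\begin{lemma}\label{lem:main}
Let $(k,j)$ fit $\alpha$. Then
\begin{enumerate}
\item $\alpha$ is true in some $(k,j)$-model iff $\alpha$ has a coherent
  guess;
\item $\alpha$ is true in all $(k,j)$-models iff $\models\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction on the height of $\alpha$. Coherence makes no mention of
$(k,j)$. So item~2 follows from item~1 for $\neg\alpha$, applied to the pairs
$(k,j)$ and $(|\alpha|_a,|\alpha|_b)$, and we need only prove item~1.

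A model satisfies $\alpha$ iff it agrees with some guess. The world and the
two structures of a model can be chosen independently, and any assignment to
the atoms is realized by a world. It is therefore enough to show, for a fixed
guess $v$, that some $e\in\E^k$ agrees with $v$ on $S_a$ iff (C1) and (C2)
hold for Alice. We may assume $S_a\ne\emptyset$. Let $X=\W\times\E^{k-1}$. By
Lemma~\ref{lem:reduct} and the induction hypothesis, \emph{validity in (C1)
and (C2) amounts to truth at every point of $X$.}

For $e\subseteq X$, let $e_\Box$ be $e$ if $\Box=L_a$, and $X\setminus e$ if
$\Box=N_a$. Suppose $e$ agrees with $v$ on the members of $S_a$ shorter than
$\Box\beta\in S_a$. Then $\beta$ and $\beta^v$ have the same value in every
$(k,k-1)$-model $(e,f,w)$, so $\Box\beta$ is true at $e$ iff $\beta^v$ holds
throughout $e_\Box$. By induction on length, it follows that $e$ agrees with
$v$ on $S_a$ iff
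\begin{equation}\label{eq:agree}
  \text{for all }\Box\beta\in S_a:\qquad
  v(\Box\beta)=1 \iff \beta^v\text{ holds throughout }e_\Box .
\end{equation}

Suppose that $e$ satisfies \eqref{eq:agree}. Then $\kappa_L$ holds throughout
$e$ and $\kappa_N$ throughout $X\setminus e$, which gives (C1). If
$v(\Box\beta)=0$, then some point of $e_\Box$ falsifies $\beta^v$. That point
satisfies $\kappa_\Box$, which gives (C2).

Conversely, suppose that (C1) and (C2) hold. Choose an atom $q$ that occurs
neither in $\alpha$ nor in $\top$, and let
\[
  e=\{x\in X \mid x\models\kappa_L\land(\kappa_N\supset q)\}.
\]
Every point of $e$ satisfies $\kappa_L$. A point outside $e$ satisfies
$\neg\kappa_L$ or $\kappa_N\land\neg q$, and so by (C1) it satisfies
$\kappa_N$. Hence, if $v(\Box\beta)=1$, then $\beta^v$, being a conjunct of
$\kappa_\Box$, holds throughout $e_\Box$. If $v(\Box\beta)=0$, then (C2)
provides a point $\langle w,f\rangle$ satisfying
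$\kappa_\Box\land\neg\beta^v$. As $q$ does not occur in this formula, both
$\langle w\cup\{q\},f\rangle$ and $\langle w\setminus\{q\},f\rangle$ satisfy
it. When $\Box=L_a$ the former is in $e$, and when $\Box=N_a$ the latter is
outside $e$. Either way, $\beta^v$ fails at a point of $e_\Box$. This proves
\eqref{eq:agree}.
\end{proof}

\noindent To see the construction at work, let
$\alpha=\neg L_a\neg p\land\neg N_a\neg p$, which asks for a $p$-world on each
side of Alice's state. A guess gives both modal subformulas the value $0$, so
$\kappa_L=\kappa_N=\top$. It is coherent, and the lemma returns the state in
which all that Alice knows is $q$. The example also shows why the supply of
atoms matters. If $\Phi=\{p\}$, there is only one $p$-world, and no
$1$-structure satisfies $\alpha$. \citet{HL01} make this observation for a
single agent.

\subsection{On Depth}

A derivation may pass through formulas deeper than its conclusion. For
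soundness, then, validity must transfer between depths in both directions,
and this is item~2 of Lemma~\ref{lem:main}. Belle and Lakemeyer relate
different depths by their Lemma~2.4, which says that truncating a structure
preserves the truth of sufficiently shallow formulas. That statement fails for
$N_a$. Fix a $1$-structure $f$ and consider the $2$-structure
$\W\times\{f\}$. It omits some points, so $N_a\bot$ is false there. Its
truncation is the $1$-structure $\W\times\{\emptyset\}$, which omits none, so
$N_a\bot$ is true there. The conclusion that they draw from truncation, namely
that valid formulas stay true at greater depths (their Theorem~2.5), is
nevertheless correct for the propositional language, by
Lemma~\ref{lem:main}.

\section{Proof Theory}

We now recall the hierarchy of \citet{BL10}. It is convenient to add the basic
formulas and $\Kff$ as level~$0$. The levels $t\ge1$ are exactly theirs.

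\begin{definition}
$\ONL^0$ is the set of basic formulas. $\ONL^1$ is the set of formulas in
which no $N_i$ lies in the scope of an operator of the other agent. For
$t\ge1$, $\ONL^{t+1}$ is the Boolean closure of the formulas $\beta$,
$L_i\beta$ and $N_i\beta$ with $\beta\in\ONL^t$.
\end{definition}

\noindent These languages increase with $t$, and their union is $\ONL$. By
induction on $t$, each is closed under subformulas and Boolean combinations.
For $t\ge1$, the system $\AX^t$ has the rules $\mathbf{MP}$ (modus ponens) and
$\mathbf{NEC}$ (from $\beta$ infer $L_i\beta$ and $N_i\beta$), and the
following axioms, where $1\le s\le t$:
\begin{itemize}
\item[] $\ax1$. All instances of propositional tautologies.
\item[] $\ax2$. $L_i(\beta\supset\gamma)\supset(L_i\beta\supset L_i\gamma)$.
\item[] $\ax3$. $N_i(\beta\supset\gamma)\supset(N_i\beta\supset N_i\gamma)$.
\item[] $\ax4$. $\sigma\supset L_i\sigma\land N_i\sigma$, if $\sigma$ is
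  $i$-subjective.
\item[] $\ax5^s$. $N_i\beta\supset\neg L_i\beta$, if $\neg\beta\in\ONL^{s-1}$
  is $i$-objective and $\AX^{s-1}$-consistent.
\end{itemize}
Here a formula is \emph{consistent} if its negation is not provable, and
$\AX^0$ is $\Kff$. The latter is the system over basic formulas with $\ax1$,
$\ax2$, $L_i\beta\supset L_iL_i\beta$, $\neg L_i\beta\supset L_i\neg
L_i\beta$, $\mathbf{MP}$, and $\mathbf{NEC}$ for $L_i$.

In each system, and for each operator $\Box$ that it has, $\mathbf{NEC}$ and
repeated use of $\ax2$ or $\ax3$ yield the usual derived rule, for $m\ge0$:
\begin{equation}\tag{R}
  \text{from }\ \varphi_1\land\dots\land\varphi_m\supset\psi\
  \text{ infer }\
  \Box\varphi_1\land\dots\land\Box\varphi_m\supset\Box\psi .
\end{equation}
In order to apply $\ax5^t$, we need to know that reducts lie one level down.

\begin{lemma}\label{lem:level}
Let $v$ be a guess for $\alpha\in\ONL^t$. Then every reduct is in $\ONL^t$,
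and if $t\ge1$ it is in $\ONL^{t-1}$.
\end{lemma}

\begin{proof}
The case $t=0$ is clear. A modal component of one of Alice's reducts is a
formula $\Box_b\gamma$ that occurs in $\alpha$ within the scope of an operator
of $a$. If $t=1$, then $\Box_b$ must be $L_b$, and $\gamma$ is basic since it
lies in the scope of operators of both agents. If $t\ge2$, then every formula
in the scope of an operator in $\alpha$ is a subformula of a member of
$\ONL^{t-1}$, and so belongs to $\ONL^{t-1}$.
\end{proof}

\begin{theorem}[Belle and Lakemeyer, 2010]\label{thm:main}
Let $\Phi$ be infinite. For every $t\ge0$:
\begin{enumerate}
\item if $\AX^t\vdash\alpha$, then $\models\alpha$;
\item if $\alpha\in\ONL^t$ and $\models\alpha$, then $\AX^t\vdash\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove both items together by induction on $t$. Assume that they hold at
all levels below $t$, and write $\vdash$ for provability in $\AX^t$.

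\medskip\noindent\emph{Soundness.} By item~2 of Lemma~\ref{lem:main}, we may
test the validity of a formula at any pair that fits it. Axioms
$\ax1$--$\ax3$ are immediate from the truth clauses. So are $\ax4$ and the
introspection axioms of $\Kff$, since an $i$-subjective formula depends only
on $e_i$, which the clauses for $L_i$ and $N_i$ leave unchanged. For
$\mathbf{MP}$, take a pair that fits both premises. For $\mathbf{NEC}$, if
$\beta$ is valid and $(k,j)$ fits $\Box_a\beta$, then by \eqref{eq:fit}
$\beta$ is true in all $(k,k-1)$-models, so $\Box_a\beta$ is true in all
$(k,j)$-models.

Finally, let $N_a\beta\supset\neg L_a\beta$ be an instance of $\ax5^s$ with
$s\le t$, and let $(k,j)$ fit it. By completeness at level $s-1$, $\beta$ is
not valid. As $\beta$ is $a$-objective, $(0,k-1)$ fits it by \eqref{eq:fit},
so some point of $\W\times\E^{k-1}$ falsifies $\beta$. Given $e_a$, that point
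refutes $L_a\beta$ if it is in $e_a$, and refutes $N_a\beta$ otherwise.

\medskip\noindent\emph{Completeness.} We show, by induction on height, that
every consistent $\alpha\in\ONL^t$ is satisfiable. Thus we may assume that
valid formulas of $\ONL^t$ of smaller height are provable.

For a guess $v$, let $\delta_v$ be the conjunction of the formulas to which it
assigns $1$ and the negations of those to which it assigns $0$. Then $\alpha$
is tautologically equivalent to the disjunction of the finitely many
$\delta_v$. So we can fix $v$ such that $\delta=\delta_v$ is consistent. By
Lemma~\ref{lem:main}, it suffices to show that $v$ is coherent. As before, we
treat Alice and assume $S_a\ne\emptyset$. Let $\Box$ range over $L_a$ and
$N_a$, or over $L_a$ alone if $t=0$.

Let $\Box\beta\in S_a$, and let $\ell_1,\dots,\ell_m$ be the conjuncts of
$\delta$ that correspond to the components replaced in forming $\beta^v$. Then
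$\ell_1\land\dots\land\ell_m\land\beta\supset\beta^v$ is a tautology, and it
remains one when $\beta$ and $\beta^v$ are exchanged. Apply (R) to both, and
use the introspection axioms $\ell_r\supset\Box\ell_r$. We obtain
\begin{equation}\label{eq:red}
  \vdash\delta\supset(\Box\beta\equiv\Box\beta^v).
\end{equation}
Collecting the $\Box\beta$ with $v(\Box\beta)=1$ and using (R) again,
\begin{equation}\label{eq:kappa}
  \vdash\delta\supset\Box\kappa_\Box .
\end{equation}

For (C2), suppose that $v(\Box\beta)=0$ and $\kappa_\Box\supset\beta^v$ is
valid. By Lemmas~\ref{lem:reduct} and~\ref{lem:level}, this formula is in
$\ONL^t$ and of smaller height than $\alpha$, so it is provable. Then (R),
\eqref{eq:kappa} and \eqref{eq:red} give $\vdash\delta\supset\Box\beta$. But
$\neg\Box\beta$ is a conjunct of $\delta$, contradicting consistency.

For (C1), let $\chi=\kappa_L\lor\kappa_N$. If $t=0$, then $\kappa_N=\top$ and
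we are done. Otherwise, (R) and \eqref{eq:kappa} give
$\vdash\delta\supset L_a\chi\land N_a\chi$. By the same two lemmas,
$\neg\chi$ is $a$-objective and in $\ONL^{t-1}$. If $\chi$ were not valid,
then by soundness at level $t-1$ the formula $\neg\chi$ would be
$\AX^{t-1}$-consistent. Then $N_a\chi\supset\neg L_a\chi$ would be an instance
of $\ax5^t$, again contradicting the consistency of $\delta$.
\end{proof}

\noindent This completes the argument, in which no earlier result has been
used.\footnote{The derivations in the completeness part contain only formulas
of $\ONL^t$. So it makes no difference whether derivations in $\AX^t$ are
confined to that language.} Let us compare it with the proof of \citet{BL10},
which has four ingredients that are absent here.
\begin{enumerate}
\item They obtain models of $\Kff$-consistent formulas by translating the
  canonical Kripke model into $k$-structures (4.2--4.6). Here that fact is the
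  case $t=0$ of the theorem, and needs no separate construction.
\item They quote a normal form theorem from \citet{HL01} (4.12). Here we
  substitute truth values, and \eqref{eq:red} is all that the proof theory has
  to verify about the substitution.
\item They need three lemmas on independent formulas (4.9, 4.10 and 4.16), the
  last of which is a non-derivability claim about every $\AX^t$. Here we change
  the value of $q$ in a world. As a result, the model has the depth of the
  given formula, where theirs has about twice that depth.
\item They assemble epistemic states from maximally consistent sets, first for
  $t=1$ and then for larger $t$ (4.13 and 4.18). Here a state is the set of
  points satisfying one formula, and its construction does not mention $t$.
\end{enumerate}

The ideas that remain have clear sources. The formula
$\kappa_L\land(\kappa_N\supset q)$ is, up to propositional equivalence, the
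one in Belle and Lakemeyer's Theorem~4.13, with an atom in place of their
independent formula. The use of spare atoms to separate the worlds for $L$
from those for $N$ comes from the single agent completeness proof
\citep{Lev90,LL01}. \citet{HL01} isolate the condition that those two sets
cover all worlds, and a covering condition also underlies the biworlds of
\citet{CPB23}. For formulas in normal form, (C1) and (C2) are in essence the
antecedent of Halpern and Lakemeyer's axiom $\mathbf{V3}$ for their
satisfiability operator. Lastly, guessing the values of modal subformulas and
substituting them is a standard method in autoepistemic logic, which
\citet{Ros00} applies to single agent only-knowing. What we add is that, over
$k$-structures, these devices combine into one lemma from which both
independence of depth and completeness at every level follow.

\section{Conclusions}

We have given a short proof of Belle and Lakemeyer's soundness and
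completeness theorem for propositional only-knowing with two agents and
infinitely many atoms. A formula is satisfiable exactly when it has a coherent
guess, and the two conditions of coherence reflect the two parts of the proof
theory. Given introspection, ordinary modal reasoning secures (C2), and the
generalization of Levesque's axiom secures (C1). Since neither condition
refers to the depth of a model, validity does not depend on that depth either.

\end{document}
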